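# Accelerating Stochastic Gradient Descent to the Rate of Exponential Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Kakade, Kidambi, Netrapalli and Sidford showed that momentum accelerates stochastic gradient descent (SGD) on least squares. The sample size it needs is the geometric mean of what SGD needs and what statistics requires. We prove such a principle for general convex Lipschitz losses, without smoothness and without dependence on the dimension. The role of their statistical condition number is played by the log inverse prior probability of a good predictor. For every smooth, strongly log-concave prior, we give a single-pass momentum method that attains the risk bound of exponential weights at the same learning rate, up to a logarithm. For Gaussian and smoothed elastic-net priors, it uses $O(d)$ time per sample and $O(d)$ memory. The result extends to weakly convex losses. It gives an accelerated perceptron and fast, dimension-free rates for logistic and median regression.

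## 1 Introduction

A streaming algorithm looks at each sample once and keeps only a few vectors. We ask how much statistical accuracy this restriction costs in the problem

$$\min_{x\in\mathbb R^d}P(x),\qquad P(x):=\mathbb E_{z\sim\mathcal D}\big[\ell(x,z)-\ell^*(z)\big].$$

Here $\ell(\cdot,z)$ is a $G$-Lipschitz loss. The reference loss $\ell^*$ may be that of the Bayes predictor, and it appears only in the analysis. An oracle call at $x$ draws a fresh $z$ and returns a subgradient $g(x,z)$. The dimension $d$ may be far larger than the number of calls $n$.

Our benchmark is exponential weights, or Bayesian averaging. For a prior $\pi$, define

$$\mathcal I(\epsilon):=\log\frac1{\pi\{x:P(x)\le\epsilon\}}.$$

For an $\eta$-mixable loss, exponential weights has average excess risk at most

$$\inf_{\epsilon\ge0}\Big\{\epsilon+\frac{\mathcal I(\epsilon)}{\eta n}\Big\}\tag{1}$$

(Vovk, 1990; Barron, 1998). This one bound underlies many parametric and nonparametric rates. Its usual implementations store the data and sample from a posterior. We show that a stochastic gradient method can compete with it.

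| Method | Excess risk | Time per sample | Memory |
|---|---|---|---|
| SGD | $GD/\sqrt n$ | $d$ | $d$ |
| Online Newton methods (exp-concave losses) | $d(B+GD)/n$ | at least $d^2$ | $d^2$ |
| Exponential weights (mixable losses) | $\epsilon+B\,\mathcal I(\epsilon)/n$ | posterior sampling | $nd$ |
| This paper, prior $N(0,\rho^2I)$ | $\epsilon+(B+G\rho)(1+\mathcal I(\epsilon))/n$ | $d$ | $d$ |

*Table 1. Constants and logarithms are omitted. $D$ bounds the norm of a minimizer, and $B$ is the noise level defined in Section 2.1.*

### 1.1 Review: Acceleration for Least Squares

On least squares, SGD needs about $\kappa$ samples to halve its initial error, where $\kappa$ is the condition number of the distribution. Estimating the input covariance takes about $\tilde\kappa\le\kappa$ samples. Jain et al. (2018) proved that a momentum method needs only $\tilde O(\sqrt{\kappa\tilde\kappa})$, and that it retains the minimax variance. Both their potential function and their definition of $\tilde\kappa$ use the inverse of a fixed Hessian. They left open how to proceed for general convex and non-convex problems.

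### 1.2 A thought experiment: What is $\tilde\kappa$ without a Hessian?

Consider learning a halfspace with margin $\gamma$ to constant error. The perceptron guarantee is $1/\gamma^2$ samples. If the inputs are uniform on $1/\gamma^2$ orthogonal vectors, no method does better.

Now suppose that all inputs near the decision boundary lie in an unknown plane. The remaining inputs have constant margin and are spread over arbitrarily many dimensions. The dimension and the covariance spectrum both make this problem look hard. Yet a random direction is a good classifier with probability polynomial in $\gamma$, so only $O(\log(1/\gamma))$ bits have to be learned.

This suggests that $\tilde\kappa$ should count bits, as $\mathcal I$ does. The geometric mean then predicts $\tilde O(1/\gamma)$ samples for the second problem, and Corollary 4 confirms the prediction.

### 1.3 Contributions

Theorem 1 shows that a single-pass momentum method satisfies (1) up to a factor $O(\log n)$. The learning rate may be as large as the noise level allows, up to order $1/(G\rho\sqrt{\log n})$, where $\rho$ is the scale of the prior. The method need not know $\epsilon$ or $\mathcal I$.

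The theorem implies a dimension-free $\sqrt{\kappa\tilde\kappa}$ law. This law is optimal up to logarithms in the worst case. For median regression, the method is also near Bayes optimal under every bounded input distribution.

The proof has two new ingredients. The first is an entropy inequality showing that a randomized acceptance rule prevents gradient noise from accumulating. The second is a potential function built from one fixed optimal transport map, which carries the prior toward the good predictors.

### 1.4 Related Work

**Accelerated stochastic approximation.** Dimension-free analyses exist for the square loss (Dieuleveut and Bach, 2016; Li et al., 2024; Yarotsky, 2025). Chen, Ding and Fang (2026) extend the acceleration of Jain et al. to linear prediction with smooth, strongly convex scalar losses. These arguments rely on a quadratic model of the risk.

**Exponential weights and Newton methods.** Bounds like (1) are developed by Kakade and Ng (2004) and Zhang (2006). Our noise assumption is the central condition of van Erven et al. (2015). Polynomial-time implementations by log-concave sampling revisit past losses (Narayanan and Rakhlin, 2017; Foster et al., 2018). Online Newton methods store a matrix or a low-rank sketch (Hazan et al., 2007; Luo et al., 2016). Koren (2013) asked how cheaply their rates can be attained from random samples. The recent method of Wang, Zhao and Zhou (2025) still takes order $d^2$ time per sample.

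**Velocity-jump samplers.** Alternating deterministic motion with velocity jumps comes from Peters and de With (2012) and Bouchard-Côté et al. (2018). Such samplers are known to tolerate subsampled gradients (Pakman et al., 2017). The Boomerang sampler moves along the exact flow of a Gaussian reference measure, as we do (Bierkens et al., 2020). Our acceptance rule resembles the self-balancing walk of Alweiss et al. (2021). Even et al. (2021) used exponential waiting times for acceleration.

**Entropy and Hamiltonian dynamics.** Wang et al. (2026) and Mitra et al. (2026) obtain acceleration by averaging Hamiltonian trajectories with exact gradients. The closest proof technique is that of Lu (2026), who corrects relative entropy using the transport map from the current law to the target. Our map starts at the prior and does not change with time. The Jacobian calculation follows transport proofs of Gaussian inequalities (Cordero-Erausquin, 2002).

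## 2 Main Results

Norms are Euclidean unless marked, and $\|x\|_H^2=x^\top Hx$. The letter $C$ denotes a universal constant. For $H\succeq0$, write $d_\lambda(H):=\log\det(I+H/\lambda)$.

### 2.1 Assumptions and Definitions

Let $f(x,z):=\ell(x,z)-\ell^*(z)$. All functions are measurable, and $f(0,\cdot)$ is integrable.

**(A1) Bounded gradients and weak convexity.** For all $x,y,z$, we have $\|g(x,z)\|\le G$ and
$$f(y,z)\ge f(x,z)+\langle g(x,z),y-x\rangle-\tfrac\omega2\|y-x\|^2.$$
Convex losses have $\omega=0$.

**(A2) Noise level.** For all $x$ and all $0<\eta\le1/B$, we have $\mathbb E_z e^{-\eta f(x,z)}\le1$.

**(A3) Prior.** The prior is $\pi\propto e^{-U}$, where $U$ is $\rho^{-2}$-strongly convex and $\nabla U$ is Lipschitz. The Lipschitz constant of $\nabla U$ appears in no bound.

Assumption (A1) makes $P$ $G$-Lipschitz, and (A2) gives $P\ge0$ by Jensen's inequality. Assumption (A2) holds in two standard situations.

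- Any nonnegative loss satisfies it with $\ell^*=0$ and $B=0$.
- Any negative log-likelihood satisfies it with $B=1$, when $\ell^*$ is the negative log-likelihood of the true distribution. The truth need not belong to the model.

**Flow of the prior.** Let $\Phi_t$ be the flow of $\dot x=v,\ \dot v=-\rho^2\nabla U(x)$. It does not involve the data. For $\pi=N(0,\rho^2I)$, it is the rotation
$$\Phi_t(x,v)=(x\cos t+v\sin t,\ v\cos t-x\sin t).$$
If $U$ is separable, with a bounded number of quadratic pieces per coordinate, each coordinate moves periodically through a bounded number of harmonic arcs. In both cases $\Phi_t$ costs $O(d)$ real operations and elementary function evaluations.

**Soft clipping.** Define
$$\chi(u):=\int_0^u\big(1-n^{4|t|-2}\big)_+\,dt.$$
This odd, nondecreasing function is close to $u$ near zero and satisfies $|\chi|\le\frac12$.

### 2.2 Algorithm and Main Theorem

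> **Algorithm 1: Momentum with randomized acceptance**
>
> Draw $x_0\sim\pi$ and $v_0\sim N(0,\rho^2I)$ independently. For $k=0,\dots,n-1$:
>
> 1. Query $g=g(x_k,z_k)$. Set $h_k=(4+k/256)^{-1}$ and $\psi=1+\chi(\eta\langle g,v_k\rangle)$.
> 2. Draw independent standard exponential variables $\tau,\tau'$.
> 3. Make one of three moves.
>    - *Kick*, with probability $\psi/2$: set $v_k^+=v_k-\tau\eta\rho^2g$.
>    - *Refresh*, with probability $h_k$: draw $v_k^+\sim N(0,\rho^2I)$.
>    - *Stay*, otherwise: set $v_k^+=v_k$.
> 4. Set $(x_{k+1},v_{k+1})=\Phi_{h_k\tau'}(x_k,v_k^+)$.
>
> Output $\hat x$, chosen uniformly from $x_0,\dots,x_{n-1}$.

For convex losses, the average of the iterates is at least as good as $\hat x$.

**Theorem 1.** *Assume (A1)–(A3). Let $n\ge8$, and let $\eta>0$ satisfy*
$$\frac1\eta\ \ge\ \max\big\{B,\ 8G\rho\sqrt{\log n},\ \omega\rho^2n\big\}.$$
*Then, for every $\epsilon\ge0$,*
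$$\mathbb E P(\hat x)\ \le\ \underbrace{C\epsilon}_{\text{approximation}}+\underbrace{C\,\frac{(1+\mathcal I(\epsilon))\log n}{\eta n}}_{\text{estimation and optimization}}.$$

In the corollaries, $\eta$ takes its largest permitted value. The first is the PAC-Bayes form of the theorem.

**Corollary 2.** *For every probability measure $Q$ on $\mathbb R^d$,*
$$\mathbb EP(\hat x)\le C\,\mathbb E_QP+C\,\frac{(1+\mathrm{KL}(Q\|\pi))\log n}{\eta n}.$$

Fix a radius $D$ and an accuracy $\epsilon$. Let $\kappa:=G^2D^2/\epsilon^2$, the sample size in the usual SGD guarantee. Call $\tilde\kappa\ge1$ a *statistical condition number* if some $Q$ satisfies
$$\mathbb E_QP\le\epsilon,\qquad\mathrm{KL}\big(Q\,\|\,N(0,D^2I/\tilde\kappa)\big)\le\tilde\kappa.$$

**Corollary 3 (Geometric mean law).** *For convex losses, Algorithm 1 with prior $N(0,D^2I/\tilde\kappa)$ reaches risk $C\epsilon$ with*
$$n=\tilde O\Big(\sqrt{\kappa\tilde\kappa}+\frac{B\tilde\kappa}{\epsilon}\Big).$$
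*If $P(x)\le\|x-x^*\|_H$ for all $x$, with $\|x^*\|\le D$, one may take $\tilde\kappa=\max\{1,d_{\epsilon^2/D^2}(H)\}$.*

Suppose $P(x^*)=0$ and $\kappa\ge1$. For linear prediction with a 1-Lipschitz scalar loss and inputs $\|a\|\le G$, the last hypothesis holds with $H=\mathbb Eaa^\top$. Then $\tilde\kappa\le\kappa$, as for least squares. For an arbitrary loss it holds with $H=G^2I$, giving $\tilde\kappa=O(d\log(1+\kappa))$. The next result shows that $\tilde\kappa$ can be much smaller than either estimate.

**Corollary 4 (Halfspaces).** *Let $\|a\|\le1$, $b\in\{\pm1\}$, and $m:=b\langle a,e\rangle\ge\gamma$ almost surely, for a unit vector $e$. For $\theta\in[\gamma,1]$ and $\epsilon\in(0,1)$, put*
$$H_\theta=\mathbb E\big[aa^\top\mathbf 1\{m<\theta\}\big],\qquad\tilde\kappa=\frac8{\theta^2}\log\frac2{\gamma\epsilon}+d_{\epsilon\gamma^2}(H_\theta).$$
*With the hinge loss and prior $N(0,4I/(\gamma^2\tilde\kappa))$, the expected classification error is at most*
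$$C\epsilon+C\,\frac{\sqrt{\tilde\kappa}\,\log^{3/2}n}{\gamma n}.$$

Taking $\theta=\gamma$ recovers the perceptron bound up to logarithms. Larger $\theta$ improves on it when the inputs near the boundary have small effective dimension.

For the next result, let $\|a\|\le1$ and $H=\mathbb Eaa^\top$. Either $b\in\{\pm1\}$ has log-odds $t^*(a)$ and $\ell$ is the logistic loss, or $b$ equals $t^*(a)$ plus independent standard Laplace noise and $\ell=|b-\langle a,x\rangle|$. Risk is measured relative to $t^*$.

**Corollary 5 (Logistic and median regression).**

*(a) Use the prior $N(0,\rho^2I)$, and put $\lambda=1/(n\rho^2)$ and $L_n=(1+\rho\sqrt{\log n})\log n$. Then*
$$\mathbb EP(\hat x)\le C\inf_y\Big\{\mathbb E\big(\langle a,y\rangle-t^*(a)\big)^2+L_n\Big(\lambda\|y\|^2+\frac{1+d_\lambda(H)}n\Big)\Big\}.$$

*(b) Suppose $t^*(a)=\langle a,x^*\rangle$ with $\|x^*\|_1\le1$. A separable, piecewise quadratic $U$ gives $\mathbb EP(\hat x)\le Cn^{-2/3}\log n$ in every dimension.*

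Part (a) has the form of the risk bound for ridge regression. With eigenvalues $O(j^{-p})$, $p>1$, and a linear target of bounded norm, it gives the rate $n^{-p/(p+1)}\log n$. In part (b), the standard guarantees for SGD and mirror descent are of order $n^{-1/2}$.

**A non-convex example.** Take the logistic loss of a network $W^{-1/2}\sum_{j\le W}\pm\sigma(\langle x^{(j)},a\rangle)$ with fixed signs, $\|a\|\le1$ and $|\sigma'|,|\sigma''|\le1$. Then $G=B=1$ and $\omega=W^{-1/2}$. For $W\ge n^2$ and standard Gaussian initialization, Theorem 1 gives risk $C\epsilon+C(1+\mathcal I(\epsilon))\log^{3/2}(n)/n$. Here $e^{-\mathcal I(\epsilon)}$ is the probability that a random network has excess risk at most $\epsilon$.

### 2.3 Discussion and Open Problems

The following lower bounds hold with unlimited time and memory.

**Proposition 6.**

*(a) Let $A\ge1$, and let $\tilde\kappa=4A^2j\le\kappa$ for a positive integer $j$. There is a family of convex problems with $B=0$, minimizers of norm $D$, and statistical condition number $\tilde\kappa$, with the following property. Every estimator using $n\le\sqrt{\kappa\tilde\kappa}/(8A^2)$ samples has worst-case risk at least $A\epsilon$.*

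*(b) In median regression, fix any input distribution with $\|a\|\le1$. Let $t^*(a)=\langle a,x^*\rangle$ with $x^*\sim N(0,\rho^2I)$ and $\rho\le1$. Put $\lambda=1/(n\rho^2)$. Any estimators $\hat x_k$ based on the first $k$ samples satisfy*
$$\frac1n\sum_{k<n}\mathbb EP(\hat x_k)\ge\frac{d_\lambda(H)}{5n}.$$
*Algorithm 1 achieves $CL_n(1+d_\lambda(H))/n$.*

Theorem 1 does not subsume the theorem of Jain et al., which allows unbounded gradients and has no logarithm in its variance term. Removing our logarithms, obtaining leading constant one on $\epsilon$, and adapting to $\rho$ remain open. The constants in Algorithm 1 were chosen for ease of proof.

## 3 Proof Outline

Replace $(x,v)$ by $(x,v)/\rho$, $f$ by $\eta f$, and $\epsilon$ by $\eta\epsilon$. We may then assume
$$\rho=\eta=1,\qquad\|g\|^2\le\frac1{64\log n},\qquad\omega\le\frac1n,\qquad\mathbb E_ze^{-f(x,z)}\le1.\tag{2}$$
Fix $\epsilon$ with $\mathcal I=\mathcal I(\epsilon)<\infty$. Let $\varphi$ be the standard Gaussian law and $\mathfrak m=\pi\otimes\varphi$.

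Write $\mathbb E_k$ for expectation with $(x,v)$ distributed as $(x_k,v_k)$ and $z$ independent. Inside $\mathbb E_k$, abbreviate
$$u=\langle g(x,z),v\rangle,\qquad\psi=\psi(u)=1+\chi(u),\qquad w=w(u)=u-\chi(u).$$
We track the risk, the relative entropy, and the part of the relative entropy held by the velocity:
$$P_k=\mathbb E_kP(x),\qquad K_k=\mathrm{KL}\big(\mathrm{law}(x_k,v_k)\|\mathfrak m\big),\qquad J_k=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(v_k\mid x_k)\|\varphi\big).$$
The chain rule gives $0\le J_k\le K_k$.

**Stability.** The usual analysis of SGD pays $\|g\|^2$ at every step. The first lemma replaces that charge by $1/(2n)$.

**Lemma 7 (Entropy inequality).** *Let $\alpha(x,z)$ be bounded, and put $N_k=\frac12\mathbb E_k[w+e^\alpha-1]$. Then*
$$K_{k+1}-K_k+\frac{P_{k+1}-P_k}{2h_k}\le-h_kJ_k+N_{k+1}-N_k+\tfrac12\mathbb E_k[e^\alpha-1-\psi\alpha]+\frac1{2n}.$$

**Progress.** Put $\beta=4+n/256$ and $V=\beta(P-\epsilon)_+$. Let $T$ be the optimal transport map from $\pi$ to the probability measure proportional to $e^{-V}\pi$. The point $Tx$ serves as a comparator that depends on $x$. Define
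$$r(x)=x-Tx,\qquad\Delta=f(x,z)-f(Tx,z),$$
$$S_k=\mathbb E_k\langle r(x),v\rangle,\qquad M_k=\mathbb E_k\big[V(Tx)+\tfrac12\|r(x)\|^2\big].$$

**Lemma 8 (Transport potential).** *For $0\le k<n$,*
$$S_{k+1}-S_k\le h_k\big(2J_k+2J_{k+1}+\mathcal I+M_k-M_{k+1}\big)-\tfrac12\mathbb E_k[\psi\Delta]-\mathbb E_kP(Tx)+\epsilon.$$
*Moreover, $-S_n\le4K_n+\mathcal I$, $\ M_0\le\mathcal I$, and $P_0\le\epsilon+\mathcal I+1$.*

With a fixed comparator, this calculation would produce $\mathbb E\|v\|^2\approx d$. The Jacobian equation for $T$ replaces that term by $\mathcal I$.

**Noise.** The acceptance weight $\psi$ depends on the sample, so it biases the gradient. We choose $\alpha$ to absorb the bias.

**Lemma 9 (Acceptance bias).** *There is a function $\alpha$, independent of $k$, with $|\alpha|\le\frac18$ and*
$$\tfrac12\mathbb E_k[e^\alpha-1-\psi\alpha]-\tfrac1{32}\mathbb E_k[\psi\Delta]\le-\tfrac1{256}P_k+\tfrac1{16}\mathbb E_kP(Tx).$$

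Theorem 1 follows by adding Lemma 7 to $\frac1{16}$ times Lemma 8, applying Lemma 9, and summing over $k$.

## 4 Conclusion

Acceleration in stochastic approximation does not require a quadratic objective or a small dimension. For convex Lipschitz losses, a momentum method competes with exponential weights in one pass. Its gain over SGD is governed by the information needed to locate a good predictor under the prior.

## Appendix A: Setup

### A.1 Organization

Appendix B proves two auxiliary lemmas. Appendices C and D prove Lemmas 7–9, and Appendix E proves Theorem 1. These four appendices use the normalization (2). Appendix F proves the remaining results in the original units.

### A.2 Notations and standard facts

For a random pair $Z=(x,v)$, define $K(Z)$, $J(Z)$, $S(Z)$ and $M(Z)$ as in Section 3. Call $Z$ *regular* if it has finite second moments and $K(Z)<\infty$.

Every state of the algorithm is regular. The flow preserves $\mathfrak m$ and the energy $U+\|v\|^2/2$, so it preserves regularity. A refresh does not increase $K$. Given finite second moments, $K<\infty$ is equivalent to $\int\tilde p\log^+\tilde p<\infty$ for the Lebesgue density $\tilde p$. That condition survives multiplication by probabilities, averaging over the volume-preserving maps $(x,v)\mapsto(x,v-\tau g(x,z))$, and finite sums.

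We use three standard facts.

**(F1) Entropy inequality.** $\mathbb E_\nu F\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^F$.

**(F2) Exponential times.** For a standard exponential $\tau$, we have $\mathbb E\int_0^\tau F(t)\,dt=\mathbb EF(\tau)$ whenever $\mathbb E|F(\tau)|<\infty$.

**(F3) Optimal transport** (Brenier, 1991; McCann, 1997; Caffarelli, 2000). Let $e^{-U_1}$ and $e^{-U_2}$ be probability densities with finite second moments and finite potentials. Suppose $\nabla U_1$ is Lipschitz and $U_2$ is strongly convex. Then the quadratic optimal transport map $T$ from the first to the second is a Lipschitz gradient of a convex function. Almost everywhere, $\nabla T$ is symmetric positive definite and
$$e^{-U_1(x)}=e^{-U_2(Tx)}\det\nabla T(x).$$
Caffarelli's Lipschitz bound depends only on the two curvature bounds. It therefore passes from smooth potentials to these by mollification and stability of optimal maps.

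## Appendix B: Useful lemmas

**Lemma 10 (Exponential flights).** *Let $Z^+$ be regular, and let $Z=\Phi_{h\tau}Z^+$ for an independent standard exponential $\tau$. Let $p$ be the density of $Z$ with respect to $\mathfrak m$.*

*(a) $K(Z)\le K(Z^+)$, and $K(Z)=\mathbb E\log p(Z^+)$ with an integrable integrand.*

*(b) Let $F$ be locally Lipschitz with gradient of at most linear growth. Then*
$$\mathbb EF(Z)-\mathbb EF(Z^+)=h\,\mathbb E\big[\big(\langle v,\nabla_xF\rangle-\langle\nabla U,\nabla_vF\rangle\big)(Z)\big].$$

*Proof.* (a) The inequality is data processing. Let $q$ be the density of $Z^+$ with respect to $\mathfrak m$, so that
$$p(y)=\int_0^\infty e^{-t}q(\Phi_{-ht}y)\,dt.$$
For almost every $y$, the function $t\mapsto p(\Phi_{ht}y)$ is absolutely continuous, with derivative $(q-p)(\Phi_{ht}y)$.

Let $l_j$ be the logarithm clipped to $[-j,j]$, and let $L_j(t)=\int_0^tl_j$. Then
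$$L_j(p(\Phi_hy))-L_j(p(y))=\int_0^1\big[(q-p)\,l_j(p)\big](\Phi_{ht}y)\,dt.$$
Integrating against the invariant measure $\mathfrak m$ gives $\int q\,l_j(p)\,d\mathfrak m=\int p\,l_j(p)\,d\mathfrak m$. Both $p|\log p|$ and $q\log^+p\le q\log^+q+p$ are integrable. Let $j\to\infty$, using monotone convergence on the positive and negative parts.

(b) For each $t$, the point $\Phi_{ht}Z^+$ has a density. By the theorems of Rademacher and Fubini, the chain rule holds at almost every time along almost every trajectory. Energy conservation bounds the derivative by a constant times $1+\|Z^+\|^2$. Apply (F2). ∎

**Lemma 11 (Clipping).** *If $0\le s\le1/(64\log n)$, then for all real $u$,*
$$w(u)-\psi(u)\,\mathbb E_\tau w(u-s\tau)\le1/n.$$

*Proof.* Put $\Lambda=4\log n$, so that $s\Lambda\le1/16$. We have $w'(u)=\min\{1,n^{4|u|-2}\}$, and $\log w'$ is $\Lambda$-Lipschitz. By (F2),
$$\mathbb E[w(u)-w(u-s\tau)]=s\,\mathbb Ew'(u-s\tau)\le\frac{s\,w'(u)}{1-s\Lambda}.$$
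Since $\psi\le3/2$, the expression in the lemma is at most $-\chi(u)w(u)+2sw'(u)$. The functions $\chi$ and $w$ have the same sign.

If $|u|\le1/4$, then $w'(u)\le1/n$, which suffices. Otherwise $|\chi(u)|\ge1/8$. Integrating $|w''|\le\Lambda w'$ from zero gives $w'(u)\le n^{-2}+\Lambda|w(u)|$. The expression is then at most $(2s\Lambda-\frac18)|w(u)|+2sn^{-2}\le1/n$. ∎

## Appendix C: Proof of the entropy inequality

*Proof of Lemma 7.* Let $p_k$ be the density of $(x_k,v_k)$ with respect to $\mathfrak m$. By Lemma 10(a),
$$K_{k+1}-K_k=\mathbb E\log\frac{p_{k+1}(x_k,v_k^+)}{p_k(x_k,v_k)}.$$
We split this expectation according to the move.

*Stay.* This move has probability $c=1-h_k-\psi/2\ge0$. By $\log y\le y-1$, its contribution is at most
$$\mathbb E_{k+1}c-\mathbb E_kc=\tfrac12(\mathbb E_k\psi-\mathbb E_{k+1}\psi).$$

*Refresh.* Let $\xi\sim\varphi$ be independent. By (F1),
$$\mathbb E\log p_{k+1}(x_k,\xi)\le\mathrm{KL}(\mathrm{law}(x_k)\|\pi)=K_k-J_k.$$
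The contribution is therefore at most $-h_kJ_k$.

*Kick.* Put $v'=v-\tau g$, $u_t=u-t\|g\|^2$, and
$$\Gamma=\exp\Big(\alpha(x,z)+\int_0^\tau w(u_t)\,dt\Big).$$
The Gaussian density satisfies $\varphi(v)=\varphi(v')\exp(-\int_0^\tau u_t\,dt)$. Hence
$$e^{-\tau}\,\Gamma\,\varphi(v)=e^\alpha\varphi(v')\exp\Big(-\int_0^\tau\psi(u_t)\,dt\Big).$$
For fixed $x,z,\tau$, change variables from $v$ to $v'$. With $u'=\langle g,v'\rangle$, the remaining integral over $\tau$ is
$$\int_0^\infty\psi(u'+\tau\|g\|^2)\exp\Big(-\int_0^\tau\psi(u'+t\|g\|^2)\,dt\Big)d\tau=1,$$
because $\psi\ge\frac12$. It follows that
$$\mathbb E_k\mathbb E_\tau\Big[\psi\,\Gamma\,\frac{p_{k+1}(x,v')}{p_k(x,v)}\Big]\le\mathbb E_{k+1}e^\alpha.$$
Apply $\log y\le\Gamma y-1-\log\Gamma$. By (F2), $\mathbb E_\tau\log\Gamma=\alpha+\mathbb E_\tau w(u_\tau)$. So the kick contributes at most
$$\tfrac12\Big(\mathbb E_{k+1}e^\alpha-\mathbb E_k\psi-\mathbb E_k\big[\psi\alpha+\psi\,\mathbb E_\tau w(u_\tau)\big]\Big).$$

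*Change in risk.* By (A1), $\nabla P(x)=\mathbb E_zg(x,z)$ wherever $P$ is differentiable. Lemma 10(b) gives $(P_{k+1}-P_k)/(2h_k)=\frac12\mathbb E_{k+1}u$.

Add the four contributions and use $u-\psi=w-1$. The left side of the lemma is at most
$$-h_kJ_k+N_{k+1}-\tfrac12\mathbb E_k\big[\psi\alpha+\psi\,\mathbb E_\tau w(u_\tau)\big].$$
Add and subtract $N_k$, and apply Lemma 11 with $s=\|g\|^2$. ∎

## Appendix D: Proofs for progress and noise

*Proof of Lemma 8.* Since $n\ge8$, we have $\beta\le2n/3$, and so $\beta\omega\le2/3$. The function $V+\frac{\beta\omega}2\|\cdot\|^2$ is a maximum of two convex functions. Thus $U+V$ is $\frac13$-strongly convex, and (F3) applies.

On $\{P\le\epsilon\}$ we have $V=0$, so $-\log\mathbb E_\pi e^{-V}\le\mathcal I$. The Jacobian equation and strong convexity of $U$ give, almost everywhere,
$$\begin{aligned}-\log\det\nabla T(x)&\le\mathcal I-V(Tx)+U(x)-U(Tx)\\&\le\mathcal I-V(Tx)+\langle\nabla U(x),r\rangle-\tfrac12\|r\|^2.\end{aligned}\tag{3}$$

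Let $Z=(x,v)$ be regular. Apply (F1) conditionally on $x$, first to $\pm\frac12\langle r,v\rangle$ and then to $\frac12v^\top(I-\nabla T)v$. The Gaussian log moment generating functions are $\|r\|^2/8$ and $-\frac12\log\det\nabla T$. Together with (3), this gives
$$|S(Z)|\le2J(Z)+\tfrac14\mathbb E\|r\|^2,\tag{4}$$
$$\mathbb E\big[v^\top(\nabla r)v-\langle\nabla U,r\rangle\big]\le2J(Z)+\mathcal I-M(Z).$$
If $Z=\Phi_{h\tau}Z^+$, then Lemma 10(b) with $F=\langle r(x),v\rangle$ turns the second inequality into
$$S(Z)-S(Z^+)\le h\big(2J(Z)+\mathcal I-M(Z)\big).\tag{5}$$

*One step.* The velocity move changes $S$ by $-h_kS_k-\frac12\mathbb E_k[\psi\langle g,r\rangle]$. By (A1), $\langle g,r\rangle\ge\Delta-\frac\omega2\|r\|^2$. Using (4) and $0\le\psi\le\frac32$, the change is at most
$$2h_kJ_k+\Big(\frac{h_k}4+\frac{3\omega}8\Big)\mathbb E_k\|r\|^2-\tfrac12\mathbb E_k[\psi\Delta].$$
We have $h_k\beta\ge1$ and $3\omega/8\le h_k/4$. The middle term is therefore at most
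$$\tfrac{h_k}2\mathbb E_k\|r\|^2=h_kM_k-h_k\mathbb E_kV(Tx)\le h_kM_k-\mathbb E_kP(Tx)+\epsilon.$$
Adding (5) with $h=h_k$ proves the first claim.

*Final state.* Apply (5) with $h=1$ and $Z^+=(x_n,v_n)$, and then (4) to the resulting $Z$. Since $\frac14\mathbb E\|r\|^2\le M(Z)$ and $J(Z)\le K_n$, we obtain $-S_n\le4K_n+\mathcal I$.

*Initial state.* Apply (5) with $Z^+\sim\mathfrak m$. Then $Z\sim\mathfrak m$ and $S=J=0$, so $M_0\le\mathcal I$. Finally, $P$ is 1-Lipschitz, so
$$P(x)\le P(Tx)+\|r\|\le\epsilon+V(Tx)+\tfrac12\|r\|^2+1.$$
Hence $P_0\le\epsilon+\mathcal I+1$. ∎

*Proof of Lemma 9.* Write $f_1=f(x,z)$ and $f_2=f(Tx,z)$. Let $c_i$ be $f_i$ clipped to $[-1,1]$, and set $\alpha=(c_2-c_1)/16$.

Let $\Psi(t)=e^{-t}-1+t$. It satisfies $\Psi(t)\ge t^2/2$ for $t\le0$, $\ \Psi(t)\ge t^2/3$ on $[0,1]$, and $\Psi(t)\ge\max\{1/3,t-1\}$ for $t\ge1$. Consequently,
$$c_i^2\le3\Psi(f_i),\qquad|f_i-c_i|\le\Psi(f_i).$$
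Using $e^\alpha-1-\alpha\le\alpha^2\le(c_1^2+c_2^2)/128$ and $|\chi|\le\frac12$, we get
$$\begin{aligned}e^\alpha-1-\psi\alpha-\frac{\psi\Delta}{16}&=(e^\alpha-1-\alpha)-\frac\Delta{16}-\frac\chi{16}\big[(f_1-c_1)-(f_2-c_2)\big]\\&\le\frac1{16}\Big[-\Delta+\frac78\big(\Psi(f_1)+\Psi(f_2)\big)\Big].\end{aligned}$$
By (2), $\mathbb E_z\Psi(f(y,z))\le P(y)$ for every $y$. The expectation over $z$ is thus at most $\frac1{16}[-\frac18P(x)+2P(Tx)]$. Average over $x$ and divide by two. ∎

## Appendix E: Proof of Theorem 1

Lemmas 7–9 combine to give
$$\begin{aligned}K_{k+1}-K_k+\frac{P_{k+1}-P_k}{2h_k}+\frac{S_{k+1}-S_k}{16}\le{}&-\frac{P_k}{256}+\frac\epsilon{16}+\frac{h_k}{16}(\mathcal I+M_k-M_{k+1})\\&+\frac{h_k}8(J_{k+1}-7J_k)+N_{k+1}-N_k+\frac1{2n}.\end{aligned}$$
Sum over $0\le k<n$, noting that $K_0=S_0=0$. The terms are bounded as follows.

- Since $1/(2h_k)=2+k/512$ and $P\ge0$, summation by parts gives
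$$\sum_k\frac{P_{k+1}-P_k}{2h_k}\ge-2P_0-\frac1{512}\sum_kP_k.$$
- Since $h_k$ decreases and $M_k\ge0$, we have $\sum_kh_k(M_k-M_{k+1})\le h_0M_0\le\mathcal I/4$. Also $\sum_kh_k\le256\log n$.
- Since $h_{k-1}\le7h_k$, the $J$ terms sum to at most $h_{n-1}J_n/8\le K_n/32$.
- By (F1), conditionally on $(x,z)$, we have $\mathbb E_n|u|\le J_n+\log2+1/128$. Also $|w|\le|u|$, $|\alpha|\le\frac18$, and $\mathbb E_0w=0$. Hence $N_n-N_0\le K_n/2+1$.
- Lemma 8 gives $-S_n/16\le K_n/4+\mathcal I/16$ and $P_0\le\epsilon+\mathcal I+1$.

The multiples of $K_n$ in these bounds total $25/32$, so the term $K_n$ on the left absorbs them. What remains is
$$\frac1{512}\sum_{k<n}P_k\le\Big(\frac n{16}+2\Big)\epsilon+(16\log n+3)\,\mathcal I+4.$$
Divide by $n$ and undo the normalization. ∎

## Appendix F: Proofs of the corollaries and lower bounds

For $Q=N\big(y,\rho^2(I+H/\lambda)^{-1}\big)$, the Gaussian entropy formula and $t/(1+t)\le\log(1+t)$ give
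$$\mathrm{KL}\big(Q\|N(0,\rho^2I)\big)\le\frac{\|y\|^2}{2\rho^2}+\frac{d_\lambda(H)}2,\qquad\mathbb E_Q\|x-y\|_H^2\le\rho^2\lambda\,d_\lambda(H).\tag{6}$$

*Proof of Corollary 2.* Take $\epsilon=2\mathbb E_QP$. Then $Q\{P\le\epsilon\}\ge\frac12$. Data processing on this event gives $\mathrm{KL}(Q\|\pi)\ge\frac12\mathcal I(\epsilon)-\log2$. Apply Theorem 1. ∎

*Proof of Corollary 3.* With $\rho=D/\sqrt{\tilde\kappa}$, Corollary 2 bounds the risk by
$$C\epsilon+\frac{C\log n}n\Big(B\tilde\kappa+GD\sqrt{\tilde\kappa\log n}\Big).$$
For the last claim, use (6) with $y=x^*$ and $\lambda=\epsilon^2/D^2$, followed by Cauchy–Schwarz. ∎

*Proof of Corollary 4.* Use (6) with $y=2e/\gamma$, $H=H_\theta$ and $\lambda=\epsilon\gamma^2$. The divergence is at most $\tilde\kappa$.

Put $t=-b\langle a,x-y\rangle$. Given the sample, $t$ is a centered Gaussian under $Q$, with variance at most $\rho^2$. The hinge loss is at most $(t-m/\gamma)_+$.

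On $\{m<\theta\}$, use $(t-1)_+\le t^2/4$. By (6), these samples contribute at most $\epsilon$. The other samples contribute at most
$$\rho\,e^{-\theta^2/(2\gamma^2\rho^2)}\le(2/\gamma)\,e^{-\theta^2\tilde\kappa/8}\le\epsilon.$$
Apply Corollary 2 with $B=0$ and $G=1$. The hinge loss dominates the classification error. ∎

*Proof of Corollary 5.* In both models $B=G=1$. The divergence between label distributions whose parameters differ by $t$ is at most $t^2/2$. Hence $P(x)\le\frac12\mathbb E(\langle a,x\rangle-t^*(a))^2$. Part (a) follows from (6) and Corollary 2.

For (b), let $\mathsf h(t)=t^2/2$ for $|t|\le1$, and $\mathsf h(t)=|t|-\frac12$ otherwise. Take $\rho=1/(8\sqrt{\log n})$, so that $\eta=1$, and
$$U(x)=\sum_i\Big[\frac{x_i^2}{2\rho^2}+\mathsf h(n^{1/3}x_i)\Big].$$
The coordinates of $\pi$ are independent and symmetric. Their variances are at most $Cn^{-2/3}$, because the Gaussian factor decreases in $|x_i|$ and can only reduce the second moment.

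Let $Q$ be $\pi$ translated by $x^*$. Then $\mathbb E_QP\le Cn^{-2/3}\operatorname{tr}H\le Cn^{-2/3}$, and
$$\mathrm{KL}(Q\|\pi)=\mathbb E_\pi[U(x+x^*)-U(x)]\le32\log n+n^{1/3}.$$
Apply Corollary 2. ∎

*Proof of Proposition 6.* (a) The construction adapts the discrete example of Jain et al. Take $d=j$, and draw $x^*$ uniformly from $\{\pm D/\sqrt j\}^j$. Put $p=2A\epsilon/(GD\sqrt j)$, so that $jp\le1$. For each $i$, the loss is $G|x_i-x_i^*|$ with probability $p$. With the remaining probability it is zero.

Thus $P(x)=Gp\|x-x^*\|_1$. The measure $Q=N(x^*,D^2I/\tilde\kappa)$ has risk at most $\epsilon$ and divergence $\tilde\kappa/2$, so $\tilde\kappa$ is a statistical condition number.

The stated sample size satisfies $np\le\frac12$. Each coordinate is therefore unseen with probability at least $\frac12$. An unseen coordinate has expected error at least $D/\sqrt j$. The average risk is at least $GpD\sqrt j/2=A\epsilon$.

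(b) The risk is a divergence between predictive distributions, and the posterior predictive minimizes its expectation. By the chain rule, $\sum_k\mathbb EP(\hat x_k)$ is at least the mutual information between $x^*$ and the labels, given the inputs.

The noise has variance 2, so the best linear estimator has error covariance $\rho^2Y_n^{-1}$, where $Y_k=I+\frac{\rho^2}2\sum_{i\le k}a_ia_i^\top$. Gaussians maximize entropy for a given covariance. The mutual information is therefore at least $\frac12\mathbb E\log\det Y_n$.

Put $\Sigma=\rho^2H/2$. Use the matrix determinant lemma, the bound $\log(1+t)\ge\frac45t$ on $[0,\frac12]$, and convexity of the matrix inverse:
$$\mathbb E\log\det Y_n\ge\frac45\sum_{k<n}\operatorname{tr}\big(\Sigma(I+k\Sigma)^{-1}\big)\ge\frac45\log\det(I+n\Sigma)\ge\frac25\,d_\lambda(H).$$
This proves the lower bound.

For the upper bound, apply Corollary 5(a) with $y=H(H+\lambda I)^{-1}x^*$. Both $\mathbb E\|y-x^*\|_H^2$ and $\lambda\,\mathbb E\|y\|^2$ are at most $d_\lambda(H)/n$. ∎

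## References

- R. Alweiss, Y. P. Liu, M. Sawhney. Discrepancy minimization via a self-balancing walk. *STOC*, 2021.
- A. R. Barron. Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. *Bayesian Statistics 6*, 1998.
- J. Bierkens, S. Grazzi, K. Kamatani, G. Roberts. The Boomerang sampler. *ICML*, 2020.
- A. Bouchard-Côté, S. Vollmer, A. Doucet. The bouncy particle sampler. *JASA*, 2018.
- Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 1991.
- L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.
- Q. Chen, S. Ding, C. Fang. Accelerating single-pass SGD for generalized linear prediction. arXiv:2603.01951, 2026.
- D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.*, 2002.
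- A. Dieuleveut, F. Bach. Nonparametric stochastic approximation with large step-sizes. *Ann. Statist.*, 2016.
- T. van Erven, P. Grünwald, N. Mehta, M. Reid, R. Williamson. Fast rates in statistical and online learning. *JMLR*, 2015.
- M. Even et al. Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms. *NeurIPS*, 2021.
- D. Foster, S. Kale, H. Luo, M. Mohri, K. Sridharan. Logistic regression: the importance of being improper. *COLT*, 2018.
- E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, A. Sidford. Accelerating stochastic gradient descent for least squares regression. *COLT*, 2018.
- S. M. Kakade, A. Y. Ng. Online bounds for Bayesian algorithms. *NIPS*, 2004.
- T. Koren. Open problem: fast stochastic exp-concave optimization. *COLT*, 2013.
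- X. Li, Y. Deng, J. Wu, D. Zhou, Q. Gu. Risk bounds of accelerated SGD for overparameterized linear regression. *ICLR*, 2024.
- J. Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv preprint, 2026.
- H. Luo, A. Agarwal, N. Cesa-Bianchi, J. Langford. Efficient second order online learning by sketching. *NIPS*, 2016.
- R. J. McCann. A convexity principle for interacting gases. *Adv. Math.*, 1997.
- S. Mitra, V. Srinivasan, X. Wang, A. Wibisono. Accelerated mixing time of randomized Hamiltonian Monte Carlo. arXiv:2607.12902, 2026.
- H. Narayanan, A. Rakhlin. Efficient sampling from time-varying log-concave distributions. *JMLR*, 2017.
- A. Pakman, D. Gilboa, D. Carlson, L. Paninski. Stochastic bouncy particle sampler. *ICML*, 2017.
- E. Peters, G. de With. Rejection-free Monte Carlo sampling for general potentials. *Phys. Rev. E*, 2012.
- V. Vovk. Aggregating strategies. *COLT*, 1990.
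- X. Wang, V. Srinivasan, Q. Fu, S. Mitra, A. Wilson, A. Wibisono. Accelerated convex optimization via Hamiltonian dynamics with deterministic integration time. arXiv:2606.17260, 2026.
- Y.-H. Wang, P. Zhao, Z.-H. Zhou. A simple, optimal and efficient algorithm for online exp-concave optimization. arXiv:2512.23190, 2025.
- D. Yarotsky. Corner gradient descent. arXiv:2504.12519, 2025.
- T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. *IEEE Trans. Inform. Theory*, 2006.
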